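# Two-way clustering with unequal rates: symmetric limits give valid tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the $t$-test based on the largest of the two one-way standard errors and the usual two-way standard error. Beyond sample means, this test is known to be valid when all moments converge at the same rate, a condition that simple regressions can violate. I drop this condition and show that the limit law of the estimator alone gives a sharp bound on the null rejection rate. If this law is symmetric, the test is asymptotically valid at every level. If it is Gaussian, the test is exact, even when the usual variance estimator is negative with probability tending to one. Without symmetry, the rejection rate can be arbitrarily close to one. A half-sample jackknife restores symmetry, and hence validity, with no tuning parameter and no loss in rate.

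**Keywords:** two-way clustering, inference, Gaussian quadratic forms, jackknife.
**JEL Codes:** C12, C13.

## 1 Introduction

Regressions often combine a regressor that varies along one dimension, such as industries, with errors that share shocks along another, such as regions. The standard tool is then the two-way variance estimator of Cameron, Gelbach and Miller (2011). This estimator can be negative, and the associated test can fail when the limit is not Gaussian (Menzel, 2021).

A simple remedy, proposed by MacKinnon, Nielsen and Webb (2024), is to use the largest of the two one-way standard errors and the two-way one. Davezies, D'Haultfœuille and Guyonvarch (2025, DDG hereafter) prove that this "max test" is pointwise valid for means. For regressions and other GMM estimators, they require that all linear combinations of the moments converge at the same rate. They also show that a simple regression can violate this equal-rates condition, and that the usual linear approximation then breaks down.

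Their argument rests on the fact that, in degenerate cases, a one-way $t$-statistic is asymptotically standard normal. With unequal rates this is no longer true in general, and the limit depends on how estimation errors load on rows and on columns. This leads to the question studied here: *can the validity of the max test be read off the limit law of the estimator?*

I show that this law determines the joint limit of the estimator and the average of the two one-way variances. This gives a bound on the rejection rate that cannot be improved in general. When the law is symmetric, I derive an exact formula for the bound and show that it never exceeds the nominal level. Symmetry holds under equal rates. It also holds in regressions with symmetric errors, with error components of any shape, or with a regressor randomized by row, column or cell.

Symmetry cannot be dropped. In a regression where only the controls are clustered, the asymptotic rejection rate of a 5% test is 75.5% with twenty controls, and it tends to one as controls are added. However, symmetry can be enforced. Combining the full-sample estimate with the estimates from two diagonal blocks of the array gives a valid test whatever the shape of the limit.

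The results are pointwise and concern exactly identified models. They require each number of clusters to be small relative to the square of the other, a restriction that I show is sharp.

**Related literature.** Theorem 1 below extends to nonlinear estimators the fixed-distribution case of the limit theory of Menzel (2021) and DDG (Lemma 4), and uses the same truncation argument. Hounyo and Lin (2026) show that unequal rates can prevent uniform estimation of the law of a GMM contrast, and give sufficient conditions for their bootstraps to apply. Hounyo, Lin, Song and Wang (2026) allow unequal rates by averaging over random matchings, which makes the quadratic term negligible. Their inference is uniformly exact, but converges more slowly in degenerate cases. Here the quadratic term is kept, and so is the rate.

Gaussian polynomials divided by the norm of their gradient also arise in singular Wald tests (Dufour, Renault and Zinde-Walsh, 2013; Drton and Xiao, 2016). For quadratic forms in $k$ variables, Drton and Xiao bound the Wald statistic stochastically by $\chi^2_k/4$. For forms with a symmetric spectrum, Theorem 2 gives the dimension-free bound $\chi^2_1/2$, which is new to my knowledge. The half-sample jackknife goes back to Quenouille (1949); see Dhaene and Jochmans (2015) for panels. Splitting a sample to turn a quadratic form into a bilinear one is also the idea behind Kim and Ramdas (2024).

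**Organization of the paper.** Section 2 presents the general results. Section 3 applies them to regressions. Section 4 gives the counterexamples and the jackknife test. Section 5 concludes. All proofs are in the appendix.

## 2 Inference without equal rates

### 2.1 Set-up and test

Let $A_{ij}$ collect the data in cell $(i,j)$, for $i\le C_1$ and $j\le C_2$. A cell may contain a random number of units. For any array $R$, let $\overline R$, $\overline R_{i\cdot}$ and $\overline R_{\cdot j}$ be its overall, row and column averages, and define

$$\widehat V_1(R):=\frac1{C_1^2}\sum_i(\overline R_{i\cdot}-\overline R)^2,\quad \widehat V_2(R):=\frac1{C_2^2}\sum_j(\overline R_{\cdot j}-\overline R)^2,\quad \widehat V_{12}(R):=\frac1{(C_1C_2)^2}\sum_{i,j}(R_{ij}-\overline R)^2 .$$

Let $\psi_{ij}(\beta):=\psi(A_{ij},\beta)\in\mathbb R^p$, with $\beta\in\mathbb R^p$. The parameter of interest is $\theta_0:=\varphi(\beta_0)\in\mathbb R$, where $E[\psi_{11}(\beta_0)]=0$. Its estimator is $\widehat\theta:=\varphi(\widehat\beta)$, where $\overline\psi(\widehat\beta)=0$. This covers linear, probit, logit and Poisson regressions, as well as just-identified instrumental variables.

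With $J:=E[\partial\psi_{11}(\beta_0)/\partial\beta']$ and $\widehat J:=\partial\overline\psi(\widehat\beta)/\partial\beta'$, let

$$\Psi_{ij}:=-\nabla\varphi(\beta_0)'J^{-1}\psi_{ij}(\beta_0),\qquad \widehat\Psi_{ij}:=-\nabla\varphi(\widehat\beta)'\widehat J^{-1}\psi_{ij}(\widehat\beta).$$

Write $\widehat V_k:=\widehat V_k(\widehat\Psi)$, and let $\widehat V_u:=\widehat V_1+\widehat V_2-\widehat V_{12}$ be the usual variance estimator. The null statistic of the max test is

$$t:=\frac{\widehat\theta-\theta_0}{\mathrm{se}},\qquad \mathrm{se}^2:=\max(\widehat V_1,\widehat V_2,\widehat V_u).$$

The test of level $\alpha\in(0,1)$ rejects when $|t|>z$, where $z$ is the standard normal quantile of order $1-\alpha/2$.

### 2.2 Assumptions

Let $\underline C:=\min(C_1,C_2)$ and $\overline C:=\max(C_1,C_2)$, both indexed by $n$.

**Assumption 1.** *(i) $A_{ij}$ is a fixed measurable function of $(U_{i0},U_{0j},U_{ij})$. These shocks are independent random vectors, identically distributed within each of the three families. (ii) $\underline C\to\infty$ and $\overline C=o(\underline C^2)$.*

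**Assumption 2.** *(i) On a closed ball around $\beta_0$, $\varphi$ and $\psi_{11}$ are three times continuously differentiable, and $\psi_{11}$ and these derivatives have a square-integrable envelope. (ii) $J$ is invertible. (iii) Whenever $\underline C\to\infty$, $\widehat\beta$ is consistent and solves $\overline\psi(\widehat\beta)=0$ with probability tending to one.*

Assumption 1(i) is the usual representation of a dissociated, separately exchangeable array. I do not impose the equal-rates condition (DDG, Assumption 5), which states that the condition number of $V(\overline\psi(\beta_0))$ is bounded.

### 2.3 A second-order decomposition

Write $\Psi_{ij}=\Psi^r_i+\Psi^c_j+\gamma_{ij}+\varepsilon_{ij}$, where

$$\Psi^r_i:=E[\Psi_{ij}|U_{i0}],\qquad \Psi^c_j:=E[\Psi_{ij}|U_{0j}],\qquad \varepsilon_{ij}:=\Psi_{ij}-E[\Psi_{ij}|U_{i0},U_{0j}],$$

and $\gamma_{ij}=\gamma(U_{i0},U_{0j})$ is the remaining interaction. Let $\Omega_1,\dots,\Omega_4$ be the variances of $\Psi^r_i,\Psi^c_j,\gamma_{ij},\varepsilon_{ij}$, in that order.

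To handle the nonlinearity, I view $\widehat\theta$ as a critical value of a Lagrangian. For $\eta=(\beta,c)\in\mathbb R^{2p}$, let

$$\ell_{ij}(\eta):=\varphi(\beta)+c'\psi_{ij}(\beta),\qquad \eta_0:=\big(\beta_0,\,-J'^{-1}\nabla\varphi(\beta_0)\big).$$

The vector $s_{ij}:=\nabla\ell_{ij}(\eta_0)$ is centered. The matrix $K:=E[\nabla^2\ell_{11}(\eta_0)]$ has off-diagonal blocks $J'$ and $J$ and a zero lower-right block, so it is invertible. Set $\Gamma:=-K^{-1}$, $a_i=a(U_{i0}):=E[s_{ij}|U_{i0}]$ and $b_j=b(U_{0j}):=E[s_{ij}|U_{0j}]$. Define the kernels

$$h_{11}(u,\tilde u):=a(u)'\Gamma a(\tilde u),\quad h_{22}(w,\tilde w):=b(w)'\Gamma b(\tilde w),\quad h_{12}(u,w):=\gamma(u,w)+a(u)'\Gamma b(w).$$

Choose orthonormal bases $(f_k)$ and $(g_k)$ of the centered square-integrable functions of $U_{10}$ and of $U_{01}$, such that finitely many elements span the coordinates of $a$ and $b$. I identify each kernel with its matrix of coefficients, and write $\|h\|$ for its Hilbert–Schmidt norm.

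**Assumption 3.** *$\Omega_1+\Omega_2+\Omega_4+\|h_{12}\|^2>0$.*

This holds as soon as $\Psi_{ij}$ depends on the cell shock. The rate of $\widehat\theta$ will be $r_n$, where

$$r_n^2:=\frac{\Omega_1}{C_1}+\frac{\Omega_2}{C_2}+\frac{\Omega_4+\|h_{12}\|^2}{C_1C_2}+\frac{\|h_{11}\|^2}{C_1^2}+\frac{\|h_{22}\|^2}{C_2^2}.$$

Finally, let

$$\rho_n:=\frac1{r_n\sqrt{C_1C_2}},\qquad H_n:=\frac1{r_n}\begin{pmatrix}h_{11}/C_1&h_{12}/\sqrt{C_1C_2}\\ h_{12}'/\sqrt{C_1C_2}&h_{22}/C_2\end{pmatrix}.$$

The sequence $\rho_n$ is bounded, and each nonzero block of $H_n$ is a bounded multiple of a fixed matrix. Hence every subsequence contains one along which $(\rho_n,H_n)$ converges.

### 2.4 Main results

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

1. *If $\Omega_1+\Omega_2>0$, then $(\widehat\theta-\theta_0)/r_n\to_d\mathcal N(0,1)$, and $\mathrm{se}^2/r_n^2$ and $\widehat V_u/r_n^2$ tend to one in probability.*
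2. *If $\Omega_1+\Omega_2=0$, then along any subsequence such that $(\rho_n,H_n)\to(\rho,H)$,*
$$\big((\widehat\theta-\theta_0)/r_n,\ (\widehat V_1,\widehat V_2,\widehat V_{12})/r_n^2\big)\to_d(L,V_1,V_2,V_{12}),$$
*where $\sigma^2:=\rho^2\Omega_4$ and*
$$L:=\sigma Z+\tfrac12x'Hx,\qquad V_k:=\sigma^2+\|(Hx)_k\|^2\ \ (k=1,2),\qquad V_{12}:=\sigma^2+\rho^2\Omega_3 .$$
*Here $Z$ and the coordinates of $x=(x_1,x_2)$ are i.i.d. standard normal, and $(Hx)_k$ is the $k$-th block of $Hx$.*

Thus, although the linear approximation fails, the one-way variances computed from $\widehat\Psi$ capture the gradient of the quadratic term.

Under equal rates, $\Omega_1+\Omega_2=0$ implies that $\psi_{ij}(\beta_0)$ has no row or column effect. Since the upper-left block of $\Gamma$ is zero, we then have $h_{11}=h_{22}=0$. As a result, $L$ given $x_2$ is $\mathcal N(0,V_1)$, which is DDG's argument. In general the diagonal blocks of $H$ do not vanish, and this argument is lost.

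I use instead the inequality $\mathrm{se}^2\ge(\widehat V_1+\widehat V_2)/2$. The limit $S:=(V_1+V_2)/2=\sigma^2+\|Hx\|^2/2$ does not distinguish rows from columns. In an eigenbasis of $H$, with $\mu:=E[L]$,

$$L=\mu+\sigma Z+\frac12\sum_k\lambda_k(\xi_k^2-1),\qquad S=\sigma^2+\frac12\sum_k\lambda_k^2\xi_k^2,\tag{1}$$

where $Z,\xi_1,\xi_2,\dots$ are i.i.d. standard normal and $0<\sigma^2+\sum_k\lambda_k^2<\infty$. Let $\mathcal F$ be the set of laws of all variables $L$ of this form.

**Lemma 1.** *Let $(L,S)$ be as in (1), and let $L$ have law $F$ and characteristic function $\widehat F$. For all $y_1,y_2>0$,*

$$E\big[\exp\{\mathrm i(y_1-y_2)L-y_1y_2S\}\big]=\widehat F(y_1)\widehat F(-y_2).\tag{2}$$

*In particular, $F$ determines the joint law of $(L,S)$.*

We may therefore define $R_F(u):=P(L^2>uS)$ for $u>0$. The next theorem is the key step. Throughout, "symmetric" means symmetric about zero.

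**Theorem 2.** *Let $F\in\mathcal F$ be symmetric. Let $W$ and $\widetilde W$ be independent copies of $\sigma^2+\sum_{k:\lambda_k>0}\lambda_k^2\xi_k^2$, and let $\tau:=(W-\widetilde W)/\big(2(W\widetilde W)^{1/2}\big)$. For every $u>0$,*

$$R_F(u)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac u{2\sin^2\omega}\Big)\,E\Big[\cos\frac{u\tau}{2\sin^2\omega}\Big]d\omega\ \le\ P(\chi^2_1>u).\tag{3}$$

*The inequality is strict unless $F$ is Gaussian.*

Without the cosine, the integral in (3) is Craig's (1991) formula for $P(\chi_1^2>u)$. A symmetric departure from normality thus only multiplies the integrand by a characteristic function. As a check, take $\sigma=0$ and eigenvalues $1$ and $-1$. Then $\tau$ is standard Cauchy and (3) gives $L/\sqrt S\sim\mathcal N(0,1/2)$, which is the identity of Shepp (1964).

**Theorem 3.** *Suppose that Assumptions 1–3 hold. Consider any subsequence along which $(\widehat\theta-\theta_0)/r_n$ converges in law, and let $F$ be the limit. Then $F\in\mathcal F$ and, for every $\alpha\in(0,1)$:*

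1. *$\limsup P(|t|>z)\le R_F(z^2)$.*
2. *If $F$ is symmetric and not Gaussian, $\limsup P(|t|>z)<\alpha$.*
3. *If $F$ is Gaussian, $P(|t|>z)\to\alpha$.*

*In particular, the max test is asymptotically valid if all limit laws of $(\widehat\theta-\theta_0)/r_n$ are symmetric.*

**The usual test.** Part 3 is false for the test based on $\widehat V_u$. If $\Omega_1+\Omega_2=0$ and $F$ is Gaussian, then $H=0$ and $\sigma=1$, so that

$$\widehat V_u/r_n^2\to_p1-\Omega_3/\Omega_4.\tag{4}$$

Estimation can remove the interaction $\gamma$ from $\widehat\theta$ while leaving it in $\widehat V_{12}$. The usual test then overrejects although the estimator is asymptotically normal.

**Variants.** The proof of Theorem 3 also applies to the smaller variance $\max\{\widehat V_u,(\widehat V_1+\widehat V_2)/2\}$. Moreover, if $F$ is symmetric, Lemma 1 shows that $(L,S)$ and $(-L,S)$ have the same law. Each one-sided rejection probability is then asymptotically at most $\alpha/2$.

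## 3 Linear regressions

Let $\widehat\theta$ be the least squares estimator of $\theta_0$ in the population projection

$$Y_{ij}=D_{ij}\theta_0+X_{ij}'\pi_0+e_{ij}.$$

Let $v_{ij}$ be the residual of the population projection of $D_{ij}$ on $X_{ij}$. Assumption 2 holds if the variables have fourth moments and the regressors are not collinear. Consider two conditions.

**(R1)** The arrays $(X_{ij},v_{ij},e_{ij})_{i,j}$ and $(X_{ij},v_{ij},-e_{ij})_{i,j}$ have the same law.

**(R2)** Each shock consists of two independent parts, $U=(U^1,U^2)$. With $\mathcal G_{ij}:=\sigma(U^1_{i0},U^1_{0j},U^1_{ij})$, the pair $(X_{ij},v_{ij})$ is $\mathcal G_{ij}$-measurable, $E[e_{ij}|\mathcal G_{ij}]=0$, and

$$E[e_{ij}|\mathcal G_{ij},U^2_{i0},U^2_{0j}]=E[e_{ij}|\mathcal G_{ij},U^2_{i0}]+E[e_{ij}|\mathcal G_{ij},U^2_{0j}].$$

**Theorem 4.** *Suppose that Assumptions 1–3 hold, and that (R1) or (R2) holds, possibly with $e$ and $v$ exchanged. Then all limit laws of $(\widehat\theta-\theta_0)/r_n$ are symmetric, and $\limsup P(|t|>z)\le\alpha$.*

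Condition (R2) restricts neither the clustering of the regressors nor the skewness of the errors. It holds, for instance, if

$$e_{ij}=\varsigma(D_{ij},X_{ij})\,(e^r_i+e^c_j+\Lambda_i'F_j+e^0_{ij}),$$

where the five families of error shocks are centered and independent of each other and of the regressors. To see this, include $F_j$ in $U^1_{0j}$.

With $e$ and $v$ exchanged and a constant in $X$, (R2) covers a regressor drawn at the row, column or cell level independently of $(X,e)$. The clustering of the errors is then unrestricted. This exchange of roles is the "dual validity" studied by Ding, Lei, Zhang and Zhou (2026).

**Example 1.** DDG's second and fourth regression designs lie outside their theory, and both satisfy (R1). All shocks are standard normal and $D_{ij}=U_{i0}$.

In the fourth design, $X_{ij}=(1,U_{ij})'$ and $e_{ij}=\widetilde U_{0j}+0.1\widetilde U_{ij}$. All three kernels vanish, $\Omega_3=1$ and $\Omega_4=0.01$. The max test is therefore asymptotically exact, while the limit in (4) is $-99$. With 40 clusters per dimension, DDG report a rejection rate of 4.1% for the max test and a nonpositive $\widehat V_u$ with frequency one.

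In the second design, $X_{ij}=1$ and $e_{ij}=\widetilde U_{0j}+\widetilde U_{i0}\widetilde U_{0j}+\widetilde U_{ij}/2$. Then $h_{12}=U_{i0}\widetilde U_{i0}\widetilde U_{0j}\ne0$, so the test is strictly conservative. They report 1.2%.

## 4 Beyond symmetry

### 4.1 Sharpness and counterexamples

The bound in Theorem 3 cannot be improved using $F$ alone. Note that $R_F$ is unchanged when $F$ is rescaled.

**Proposition 1.** *Let $F\in\mathcal F$ have $\sigma>0$, finitely many nonzero $\lambda_k$, and $\mu=\sum_k\lambda_k/2$. For every $\epsilon>0$, there is a model satisfying Assumptions 1–3, with $C_1=C_2=n$, in which $n(\widehat\theta-\theta_0)\sim F$ and $\lim P(|t|>z)\ge R_F(z^2)-\epsilon$.*

**Example 2 (unbiasedness is not enough).** Take $\lambda_1=1$ and $\lambda_2=\dots=\lambda_{m+1}=-1/m$, so that $\mu=0$. As $m\to\infty$ and $\sigma\to0$, $R_F(z^2)\to P\{(\xi_1^2-1)^2>2z^2\xi_1^2\}$. This is 25.5% for $\alpha=5\%$. DDG meet the same limit with dyadic data.

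**Example 3 (least squares can fail).** Let the $D_{ij}$ and $Y_{ij}$ all be independent standard normal, so that $\theta_0=0$. Let $X_{ij}=(1,(D_{ij}+Y_{ij})w_i')'$, with independent row shocks $w_i\sim\mathcal N(0,\mathrm I_m)$. If $C_1=C_2$, then

$$t\to_d\frac{Z-\chi^2_m/2}{(1+\chi^2_m)^{1/2}},$$

with the same $\chi_m^2$ variable in both places, independent of $Z$. The limiting rejection rate tends to one as $m\to\infty$. If instead $C_2/C_1\to\infty$ and $C_2=o(C_1^2)$, then $t^2\to_d\chi^2_m/4$. A 5% test then has limiting rejection rate 11.9% for $m=10$ and 75.5% for $m=20$.

**Example 4 (Assumption 1(ii) is sharp).** With $C_2=C_1^2$, there is a polynomial in sample means that satisfies all the other assumptions and has an exactly symmetric law, but for which a 5% max test has limiting rejection rate above 14%. The construction is in the appendix.

### 4.2 A test that does not require symmetry

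Let $C_1$ and $C_2$ be even; otherwise drop a row or a column. Let $(\widehat\theta_{\mathrm a},\mathrm{se}_{\mathrm a})$ be the estimator and standard error of Section 2.1, computed on the block $\{i\le C_1/2,\ j\le C_2/2\}$. Let $(\widehat\theta_{\mathrm b},\mathrm{se}_{\mathrm b})$ be computed on $\{i>C_1/2,\ j>C_2/2\}$. Define

$$\widetilde\theta:=2\widehat\theta-\frac{\widehat\theta_{\mathrm a}+\widehat\theta_{\mathrm b}}2,\qquad \widetilde{\mathrm{se}}:=\frac12\big(\mathrm{se}_{\mathrm a}^2+\mathrm{se}_{\mathrm b}^2\big)^{1/2}.$$

**Theorem 5.** *Under Assumptions 1–3, $\widetilde{\mathrm{se}}=O_P(r_n)$ and, for every $\alpha\in(0,1)$,*

$$\limsup P\big(|\widetilde\theta-\theta_0|>z\,\widetilde{\mathrm{se}}\big)\le\alpha .$$

*The probability tends to $\alpha$ if $(\widehat\theta-\theta_0)/r_n$ is asymptotically Gaussian. If $\Omega_1+\Omega_2>0$, then $\widetilde\theta-\widehat\theta=o_P(r_n)$ and $\widetilde{\mathrm{se}}/\mathrm{se}\to_p1$.*

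By Example 2, removing the bias would not suffice. This jackknife does more. When $\Omega_1+\Omega_2=0$, it replaces the limit $L$ with the difference of two independent copies of $L$, which is always symmetric. The price is a doubled asymptotic variance in that case.

## 5 Conclusion

The max test does not need equal rates. Its rejection rate is controlled by the limit law of the estimator, and symmetry of that law is enough for validity at every level. Symmetry holds in many regressions, and a half-sample jackknife enforces it in general.

Some questions remain open. I have not determined whether strict exogeneity, without the additivity in (R2), suffices at conventional levels. Overidentified models and joint tests are not covered, and neither are drifting distributions, under which DDG show that the max test can fail even for a mean.

## Appendix A Proofs

Let $N_k(R):=\widehat V_k(R)^{1/2}$. Each $N_k$ is a seminorm that vanishes on constants, and $N_1(R)^2\le C_1^{-2}\sum_i\overline R_{i\cdot}^2\le\overline{R^2}/C_1$. I use three facts about arrays $R_{ij}$ that are fixed functions of $(U_{i0},U_{0j},U_{ij})$.

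- If $R_{11}\in L^2$, then $V(\overline R)\le2E[R_{11}^2]/\underline C$. By truncation, $\overline R\to_pE[R_{11}]$ whenever $R_{11}\in L^1$.
- If $E[R_{ij}|U_{i0}]=0$, the entries of a row are uncorrelated, so $E[N_1(R)^2]\le E[R_{11}^2]/(C_1C_2)$.
- If also $E[R_{ij}|U_{0j}]=0$, all entries are uncorrelated, so $E[\overline R^2]=E[R_{11}^2]/(C_1C_2)$.

Statements on rows also hold for columns. Assumption 1(ii) gives $C_1C_2=o(\underline C^3)$, and hence $\underline C^{-3/2}=o(r_n)$.

### A.1 Two preliminary lemmas

**Lemma 2.** *Under Assumptions 1–2, with $\Delta:=\overline a+\overline b$,*

$$\widehat\theta-\theta_0=\overline\Psi+\tfrac12\Delta'\Gamma\Delta+O_P(\underline C^{-3/2}),$$

$$\widehat V_1^{1/2}=N_1(\Psi_{ij}+a_i'\Gamma\Delta)+O_P(\underline C^{-3/2}),\qquad \widehat V_2^{1/2}=N_2(\Psi_{ij}+b_j'\Gamma\Delta)+O_P(\underline C^{-3/2}),$$

*and $C_1C_2\widehat V_{12}\to_pV(\Psi_{11})$.*

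*Proof.* Let $\widehat\eta:=(\widehat\beta,-\widehat J'^{-1}\nabla\varphi(\widehat\beta))$ and $\delta:=\widehat\eta-\eta_0$. Since $\widehat J\to_pJ$, we have $\delta=o_P(1)$. With probability tending to one,

$$\nabla\overline\ell(\widehat\eta)=0,\qquad \widehat\theta=\overline\ell(\widehat\eta),\qquad \widehat\Psi_{ij}=\ell_{ij}(\widehat\eta)-\widehat\theta .$$

Moreover, $\nabla^2\overline\ell(\eta_0)=K+O_P(\underline C^{-1/2})$, $\Delta=O_P(\underline C^{-1/2})$ and $\overline s=\Delta+O_P(\underline C^{-1})$.

Expanding the first equation gives $0=\overline s+K\delta+O_P(\underline C^{-1/2}\|\delta\|+\|\delta\|^2)$. Hence $\delta=O_P(\underline C^{-1/2})$, and then $\delta=\Gamma\Delta+O_P(\underline C^{-1})$. Expanding the second gives

$$\widehat\theta=\theta_0+\overline\Psi+\overline s'\delta+\tfrac12\delta'K\delta+O_P(\underline C^{-3/2}).$$

The first claim follows because $\Gamma K\Gamma=-\Gamma$.

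Expanding the third gives $\widehat\Psi_{ij}=\theta_0-\widehat\theta+\Psi_{ij}+s_{ij}'\delta+R_{ij}$, where $|R_{ij}|\le B_{ij}\|\delta\|^2$ for a square-integrable envelope $B_{ij}$. This proves the claim on $\widehat V_{12}$. Finally, each of

$$N_1(R),\qquad N_1\big((s_{ij}-a_i)'\delta\big),\qquad N_1\big(a_i'(\delta-\Gamma\Delta)\big)$$

is $O_P(\underline C^{-3/2})$. This proves the claim on $\widehat V_1$, and $\widehat V_2$ is treated in the same way. $\square$

**Lemma 3.** *Let $\mathcal U$ be generated by the row and column shocks, and let $f:=(f_1,\dots,f_m)'$.*

1. *The conditional law of $\sqrt{C_1C_2}\,\overline\varepsilon$ given $\mathcal U$ converges in probability to $\mathcal N(0,\Omega_4)$.*
2. *The empirical covariance matrix over $i$ of $(\sqrt{C_2}\,\overline\varepsilon_{i\cdot},f(U_{i0})')'$ converges in probability to $\mathrm{diag}(\Omega_4,\mathrm I_m)$.*

*Proof.* Given $\mathcal U$, the $\varepsilon_{ij}$ are independent and centered. The average of their conditional variances tends to $\Omega_4$ in probability. The conditional Lindeberg sum has expectation $E[\varepsilon_{11}^21\{\varepsilon_{11}^2>\epsilon C_1C_2\}]\to0$. This proves part 1.

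For part 2, write

$$T_n(\varepsilon):=\frac1{C_1}\sum_iC_2\overline\varepsilon_{i\cdot}^2=\overline{\varepsilon^2}+\frac1{C_1C_2}\sum_i\sum_{j\ne j'}\varepsilon_{ij}\varepsilon_{ij'}.$$

If $\varepsilon$ is bounded, the last term has second moment $O(1/C_1)$, so $T_n(\varepsilon)\to_p\Omega_4$. In general, approximate $\varepsilon$ in $L^2$ by a bounded $\varepsilon^*$ with $E[\varepsilon^*_{ij}|\mathcal U]=0$. The same conclusion follows from

$$E\big[(T_n(\varepsilon)^{1/2}-T_n(\varepsilon^*)^{1/2})^2\big]\le E[T_n(\varepsilon-\varepsilon^*)]=E[(\varepsilon_{11}-\varepsilon^*_{11})^2].$$

The cross term $C_1^{-1}\sum_if(U_{i0})\sqrt{C_2}\,\overline\varepsilon_{i\cdot}$ has conditional second moment at most $C_1^{-1}\max_i\|f(U_{i0})\|^2$ times the average conditional variance. This is $o_P(1)$ because $f\in L^2$. The same bound with $1$ in place of $f$ handles the centering. The law of large numbers gives the remaining block. $\square$

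### A.2 Proofs of the main results

#### Theorem 1

**Case $\Omega_1+\Omega_2>0$.** Since $\underline C^{-2}=o(1/\overline C)$, we have $r_n^2\sim\Omega_1/C_1+\Omega_2/C_2$ and $\underline C^{-1}=o(r_n)$. Lemma 2 gives

$$\widehat\theta-\theta_0=\overline{\Psi^r}+\overline{\Psi^c}+o_P(r_n)\tag{5}$$

and $\widehat V_1^{1/2}=N_1(\Psi^r)+O_P(\underline C^{-1})$. Thus $\widehat V_k=\Omega_k/C_k+o_P(r_n^2)$ for $k=1,2$, while $\widehat V_{12}=o_P(r_n^2)$. The central limit theorem concludes.

**Case $\Omega_1+\Omega_2=0$.** Suppose first that $\gamma$ has finitely many nonzero coefficients. Let $f$ and $g$ be finite vectors of basis functions that span all the kernels, and set

$$x_n:=\Big(C_1^{-1/2}\sum_if(U_{i0}),\ C_2^{-1/2}\sum_jg(U_{0j})\Big).$$

The definition of $H_n$ gives the identities

$$\overline\gamma+\tfrac12\Delta'\Gamma\Delta=\tfrac12r_n\,x_n'H_nx_n,\qquad \overline\gamma_{i\cdot}+a_i'\Gamma\Delta=r_n\sqrt{C_1}\,f(U_{i0})'(H_nx_n)_1 .$$

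By Lemma 2,

$$(\widehat\theta-\theta_0)/r_n=\rho_n\sqrt{C_1C_2}\,\overline\varepsilon+\tfrac12x_n'H_nx_n+o_P(1).$$

Also, up to $o_P(1)$, $\widehat V_1/r_n^2$ is the empirical variance over $i$ of $\rho_n\sqrt{C_2}\,\overline\varepsilon_{i\cdot}+f(U_{i0})'(H_nx_n)_1$. By Lemma 3, it equals $\rho_n^2\Omega_4+\|(H_nx_n)_1\|^2+o_P(1)$. The same holds for $\widehat V_2$.

The vector $x_n$ is $\mathcal U$-measurable and converges in law to $x$. By Lemma 3, $(\sqrt{C_1C_2}\,\overline\varepsilon,x_n)\to_d(\Omega_4^{1/2}Z,x)$. The result follows, the limit of $\widehat V_{12}$ being given by Lemma 2.

For general $\gamma$, keep $r_n$ unchanged and replace $\gamma$, in the first three expansions of Lemma 2, by its projection $\gamma^{(m)}$ on the first $m$ basis functions in each argument. After division by $r_n$, each leading term changes by at most $\rho_n\|\gamma-\gamma^{(m)}\|$ in $L^2$. The limits $L$, $V_1^{1/2}$ and $V_2^{1/2}$ change by at most $\rho\|\gamma-\gamma^{(m)}\|$ in $L^2$. Both errors vanish as $m\to\infty$, uniformly in $n$. Convergence in law for each $m$ therefore carries over to $\gamma$ (Billingsley, 1999, Theorem 3.2).

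Finally, the definition of $r_n$ gives $\sigma^2+\|H_{11}\|^2+\|H_{12}\|^2+\|H_{22}\|^2=1$, so $(\sigma,H)\neq0$, as required in (1). $\square$

#### Lemma 1

We have

$$\widehat F(y)=e^{\mathrm iy\mu-\sigma^2y^2/2}\prod_ke^{-\mathrm iy\lambda_k/2}(1-\mathrm iy\lambda_k)^{-1/2}.$$

By independence, the left side of (2) is also a product. The factor of $\xi_k$ is

$$e^{-\mathrm i(y_1-y_2)\lambda_k/2}\big(1-\mathrm i(y_1-y_2)\lambda_k+y_1y_2\lambda_k^2\big)^{-1/2}.$$

The expression in parentheses equals $(1-\mathrm iy_1\lambda_k)(1+\mathrm iy_2\lambda_k)$. Both terms have positive real part, so principal square roots multiply. The factor involving $\sigma$ is

$$\exp\{-\sigma^2(y_1-y_2)^2/2-\sigma^2y_1y_2\}=\exp\{-\sigma^2(y_1^2+y_2^2)/2\}.$$

This proves (2). The pair $(y_1-y_2,y_1y_2)$ ranges over $\mathbb R\times(0,\infty)$, so (2) determines the Fourier–Laplace transform of $(L,S)$. $\square$

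#### Theorem 2

**Step 1: $F$ is a scale mixture of normals.** The cumulant of $L$ of order $j\ge3$ is $\frac12(j-1)!\sum_k\lambda_k^j$. Symmetry gives $\mu=0$ and $\sum_k\lambda_k^j=0$ for all odd $j\ge3$. Suppose that some $\lambda>0$ and $-\lambda$ had different multiplicities, and take the largest such $\lambda$. Dividing by $\lambda^j$ and letting $j\to\infty$ gives a contradiction. The nonzero eigenvalues thus come in opposite pairs, and

$$\widehat F(y)=e^{-\sigma^2y^2/2}\prod_{k:\lambda_k>0}(1+y^2\lambda_k^2)^{-1/2}=E[e^{-y^2W/2}].$$

Both $W$ and $S$ are almost surely positive.

**Step 2: a logarithmic identity.** Fix $d\in\mathbb R$ and let $q>0$ solve $q^{1/2}-q^{-1/2}=d$. For $y>0$, apply (2) with $y_1=(yq)^{1/2}$ and $y_2=(y/q)^{1/2}$:

$$E\big[\cos(d\sqrt y\,L)\,e^{-yS}\big]=E\big[e^{-y(qW+\widetilde W/q)/2}\big].$$

Subtract this from the same identity at $d=0$ and integrate against $dy/y$. Frullani's formula, $\int_0^\infty(e^{-yA}-e^{-yB})\,dy/y=\log(B/A)$, gives

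$$\int_0^\infty E\big[\{1-\cos(d\sqrt y\,L)\}e^{-yS}\big]\frac{dy}y=E\Big[\log\frac{qW+\widetilde W/q}{W+\widetilde W}\Big].\tag{6}$$

Fubini's theorem applies on the right because the absolute integral is $|\log(B/A)|\le|\log q|$.

Now average the right side of (6) with its version in which $W$ and $\widetilde W$ are exchanged. Since $(q-1/q)^2=d^4+4d^2$ and $(W+\widetilde W)^2=4W\widetilde W(1+\tau^2)$,

$$\frac{(qW+\widetilde W/q)(q\widetilde W+W/q)}{(W+\widetilde W)^2}=1+\frac{d^4+4d^2}{4(1+\tau^2)}=\Big|1+\frac{d^2}{2(1+\mathrm i\tau)}\Big|^2 .$$

The right side of (6) therefore equals $E\big[\log|1+d^2/\{2(1+\mathrm i\tau)\}|\big]$.

Both integrands are now nonnegative, so we may integrate over $d\sim\mathcal N(0,2\kappa)$, for $\kappa>0$. The cosine averages to $e^{-\kappa yL^2}$. A second use of Frullani's formula gives

$$E\big[\log(1+\kappa L^2/S)\big]=E\Big[\log\Big|1+\frac{\kappa Z^2}{1+\mathrm i\tau}\Big|\Big]<\infty,\tag{7}$$

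where $Z$ is standard normal and independent of $\tau$.

**Step 3: inversion.** For $\operatorname{Re}\zeta>0$, define

$$G(\zeta):=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac\zeta{2\sin^2\omega}\Big)d\omega .$$

Craig's formula states that $G(u)=P(Z^2>u)$ for $u>0$. The function $G$ is analytic and satisfies $|G(\zeta)|\le G(\operatorname{Re}\zeta)$.

For any random variable $T\ge0$,

$$E[\log(1+\kappa T)]=\int_0^\infty\frac{P(T>u)}{u+1/\kappa}\,du .$$

Taking $T=Z^2/\zeta$ gives, for $\zeta>0$,

$$E[\log(1+\kappa Z^2/\zeta)]=\int_0^\infty\frac{G(\zeta u)}{u+1/\kappa}\,du .$$

With the principal logarithm, both sides are analytic on $\operatorname{Re}\zeta>0$, so they agree there. Set $\zeta=1+\mathrm i\tau$, take real parts and expectations, and compare with (7). Fubini's theorem applies because $|G((1+\mathrm i\tau)u)|\le G(u)$. We obtain

$$\int_0^\infty\frac{R_F(u)-E[\operatorname{Re}G((1+\mathrm i\tau)u)]}{u+1/\kappa}\,du=0\qquad\text{for all }\kappa>0 .$$

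This integral converges absolutely. As a function of $1/\kappa$, it is the Laplace transform of the Laplace transform of the numerator. The numerator thus vanishes almost everywhere, and by right-continuity everywhere. This is the equality in (3). The inequality follows from $\cos\le1$.

If the inequality is an equality at some $u$, then $E[\cos(y\tau)]=1$ for all $y\ge u/2$, so $\tau=0$ almost surely. Then $W=\widetilde W$, so $W$ is constant and all $\lambda_k$ vanish. $\square$

#### Theorem 3

If $\Omega_1+\Omega_2>0$, then $F=\mathcal N(0,1)$, $R_F(z^2)=\alpha$ and $t\to_d\mathcal N(0,1)$.

Otherwise, it suffices to argue along further subsequences as in Theorem 1. Then $L\sim F$, and $F\in\mathcal F$ by (1). Given all but one suitably chosen Gaussian variable, $L^2-z^2S$ is a nonconstant polynomial in that variable. Hence $P(L^2=z^2S)=0$, and

$$P(|t|>z)\le P\big\{(\widehat\theta-\theta_0)^2\ge z^2(\widehat V_1+\widehat V_2)/2\big\}\to R_F(z^2).$$

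This proves part 1, and part 2 follows from Theorem 2.

If $F$ is Gaussian, its fourth cumulant $3\sum_k\lambda_k^4$ vanishes. Then $H=0$, $\sigma=1$ and $L=Z$. Moreover, $V_1=V_2=1\le V_{12}$, so $\mathrm{se}/r_n\to_p1$. This proves part 3. The last claim holds because $(\widehat\theta-\theta_0)/r_n$ is tight by Theorem 1. $\square$

#### Theorem 4

Let $M$ be the sample residual-maker of the controls. In stacked form, $\widehat\theta-\theta_0=v'Me/v'Mv$. This is odd in $e$ and odd in $v$, which settles both versions of (R1).

Under (R2), we may assume $\Omega_1+\Omega_2=0$, since the limit is otherwise $\mathcal N(0,1)$. Replacing the regressor $D$ by $v$ is a linear reparametrization, which changes neither $\widehat\theta$, $\widehat\Psi$ nor the kernels. Let $\nu:=E[v_{11}^2]$ and $\Sigma:=E[X_{11}X_{11}']$. Omitting indices, we have $\Psi=ve/\nu$ and

$$s=\big(1-v^2/\nu,\ -X'v/\nu,\ ve,\ X'e\big)',\qquad \Gamma=\begin{pmatrix}0&\mathrm{diag}(\nu,\Sigma)^{-1}\\ \mathrm{diag}(\nu,\Sigma)^{-1}&0\end{pmatrix}.$$

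Let $a^v,b^v$ be the row and column effects of $Xv$, and $a^e,b^e$ those of $Xe$. Since $ve$ has no row or column effect,

$$a(u)'\Gamma b(w)=-\frac1\nu\big[a^v(u)'\Sigma^{-1}b^e(w)+a^e(u)'\Sigma^{-1}b^v(w)\big],\tag{8}$$

and similarly for $h_{11}$ and $h_{22}$. Up to the common factor $1/\nu$, the kernels are unchanged when $v$ and $e$ are exchanged. It is thus enough to treat (R2) as stated.

On centered functions of a row shock, or of a column shock, let $T:=2E[\,\cdot\,|U^1]-\mathrm I$. This is an orthogonal involution. It fixes $a^v$ and $b^v$, which depend only on $U^1$. It changes the sign of $a^e$ and $b^e$, because $E[X_{ij}e_{ij}|\mathcal G_{ij}]=0$. By additivity,

$$\nu\gamma_{ij}=E[v_{ij}e_{ij}|U_{i0},U^1_{0j}]+E[v_{ij}e_{ij}|U^1_{i0},U_{0j}],$$

and both terms have mean zero given $(U^1_{i0},U^1_{0j})$.

Applying $T$ to both arguments therefore changes the sign of each kernel. With $T$ acting on each block, $THT=-H$. It follows that the spectrum of $H$ is symmetric and that $\mu=(\operatorname{tr}H_{11}+\operatorname{tr}H_{22})/2=0$. By (1), $L$ is symmetric. $\square$

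#### Theorem 5

If $\Omega_1+\Omega_2>0$, apply (5) to the two blocks. The average of their leading terms is the full-sample leading term, so $\widetilde\theta-\widehat\theta=o_P(r_n)$. Also, $\mathrm{se}_{\mathrm a}^2/r_n^2$ and $\mathrm{se}_{\mathrm b}^2/r_n^2$ tend to 2. All claims follow.

If $\Omega_1+\Omega_2=0$, work along a subsequence as in Theorem 1. Halving $C_1$ and $C_2$ doubles $r_n$ and leaves $(\rho_n,H_n)$ unchanged. The expansions in the proof of Theorem 1 hold on each diagonal block and on the full array. The two blocks have independent vectors $x_n^{\mathrm a}$ and $x_n^{\mathrm b}$, and $x_n=(x_n^{\mathrm a}+x_n^{\mathrm b})/\sqrt2$. Given $\mathcal U$, the sums of $\varepsilon_{ij}$ over the four quadrants are independent, and Lemma 3 applies to each.

Let $Q(x):=x'Hx/2$. With the same truncation of $\gamma$, the errors of $\widehat\theta_{\mathrm a}$, $\widehat\theta_{\mathrm b}$ and $\widehat\theta$, divided by $r_n$, converge jointly with the variance estimators to

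$$2\{\sigma Z_1+Q(x^{\mathrm a})\},\qquad 2\{\sigma Z_2+Q(x^{\mathrm b})\},\qquad \tfrac\sigma2(Z_1+Z_2+Z_3+Z_4)+\tfrac12Q(x^{\mathrm a}+x^{\mathrm b}).$$

Here $Z_1,\dots,Z_4,x^{\mathrm a},x^{\mathrm b}$ are independent standard normal. So are $x^\pm:=(x^{\mathrm a}\pm x^{\mathrm b})/\sqrt2$. Then $(\widetilde\theta-\theta_0)/r_n$ converges to

$$\widetilde L:=\sigma(Z_3+Z_4)+(x^{\mathrm a})'Hx^{\mathrm b}=\sigma(Z_3+Z_4)+Q(x^+)-Q(x^-).$$

Jointly, $\widetilde{\mathrm{se}}^2/r_n^2=(\mathrm{se}_{\mathrm a}^2+\mathrm{se}_{\mathrm b}^2)/(2r_n)^2$ converges to a finite limit that is at least

$$\widetilde S:=2\sigma^2+\tfrac12\|Hx^{\mathrm a}\|^2+\tfrac12\|Hx^{\mathrm b}\|^2=2\sigma^2+\tfrac12\|Hx^+\|^2+\tfrac12\|Hx^-\|^2 .$$

The pair $(\widetilde L,\widetilde S)$ has the form (1), with mean zero, Gaussian variance $2\sigma^2$ and eigenvalues $\pm\lambda_k$. Theorem 2 gives $P(\widetilde L^2\ge z^2\widetilde S)\le\alpha$. If the limit of $\widehat\theta$ is Gaussian, then $H=0$, $\widetilde L\sim\mathcal N(0,2)$ and $\widetilde{\mathrm{se}}^2/r_n^2\to_p2$. $\square$

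#### Proposition 1 and Examples 3–4

**Proposition 1.** Let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues. Let $u_{ij},p_i,q_j\in\mathbb R$ and $w_i,\widetilde w_j\in\mathbb R^m$ be independent standard normal. For $\kappa>0$, take $\psi_{ij}(\beta)=A_{ij}-\beta$ and

$$A_{ij}=\Big(\sigma u_{ij}+\kappa p_iq_j,\ p_i,\ q_j,\ \frac{w_i+\widetilde w_j}{\sqrt2}\Big),\qquad \varphi(\beta)=\beta_1-\kappa\beta_2\beta_3+\frac12\sum_k\lambda_k\beta_{3+k}^2 .$$

Then $\theta_0=0$ and $\Omega_4=\sigma^2$. The variables $\xi_k:=\sqrt n\,\widehat\beta_{3+k}$ and $n\overline u$ are independent standard normal, and $n\widehat\theta=\sigma n\overline u+\frac12\sum_k\lambda_k\xi_k^2\sim F$. Up to a constant,

$$\widehat\Psi_{ij}=\sigma u_{ij}+\kappa(p_i-\overline p)(q_j-\overline q)+(2n)^{-1/2}\sum_k\lambda_k\xi_k(w_{ik}+\widetilde w_{jk}).$$

Hence $n^2\widehat V_1$ and $n^2\widehat V_2$ equal $S+o_P(1)$, and $n^2\widehat V_{12}\to_p\sigma^2+\kappa^2$. The limit of $n^2\mathrm{se}^2$ is $\max(S,2S-\sigma^2-\kappa^2)$. It equals $S$ with probability at least $1-\epsilon$ for large $\kappa$. $\square$

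**Example 3.** Here $v=D$, $e=Y$, $\nu=1$ and $\Sigma=\mathrm{diag}(1,2\mathrm I_m)$. Also $\Omega_1=\Omega_2=\Omega_3=0$ and $\Omega_4=1$. The effects are $a^v=a^e=(0,w_i')'$ and $b^v=b^e=0$. By (8), $h_{11}=-\mathrm I_m$ and $h_{12}=h_{22}=0$. In Theorem 1, $V_2=V_{12}\le V_1$, so the limit of $\mathrm{se}^2/r_n^2$ is $V_1$. Both stated limits follow. $\square$

**Example 4.** Let $C_1=n$, $C_2=n^2$ and $A_{ij}=(\sigma u_{ij},w_i)$, with independent standard normal $u_{ij}\in\mathbb R$ and $w_i\in\mathbb R^{m+1}$. Take $\psi_{ij}(\beta)=A_{ij}-\beta$ and

$$\widehat\theta=\sigma\overline u+\Pi(\overline w),\qquad \Pi(y):=y_0^3-\frac{3y_0}m\sum_{k=1}^my_k^2 .$$

Then $\theta_0=0$, and $\widehat\theta$ is symmetric because $\Pi$ is odd. With $\xi:=\sqrt n\,\overline w$ and $Z:=n^{3/2}\overline u$, we have $n^{3/2}\widehat\theta=\sigma Z+\Pi(\xi)$. Up to a constant, $\widehat\Psi_{ij}=\sigma u_{ij}+n^{-1}\nabla\Pi(\xi)'w_i$. Hence $n^3\widehat V_1=\sigma^2+\|\nabla\Pi(\xi)\|^2+o_P(1)$, while $n^3\widehat V_2$ and $n^3\widehat V_{12}$ tend to $\sigma^2$. Therefore

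$$t\to_d\frac{\sigma Z+\Pi(\xi)}{(\sigma^2+\|\nabla\Pi(\xi)\|^2)^{1/2}} .$$

As $m\to\infty$ and $\sigma\to0$, this limit converges to $(\xi_0^3-3\xi_0)/(3|\xi_0^2-1|)$. When $0.85\le|\xi_0|\le1.15$, its absolute value exceeds $1.92/0.97>1.96$. This event has probability above $0.145$. $\square$
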